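\documentclass[10pt,twocolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\rmax}{\rho_{\rm max}}

\title{\LARGE \bf A Separable Lyapunov Function for\\
Line Coverage from Noisy Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the protocol of Davison, Leonard, Olshevsky and Schwemmer, by which
$n$ agents on a line find their optimal coverage positions from bounded,
unbiased, nonnegative samples of a density field. We give a simpler proof of
their convergence theorem. It uses a Lyapunov function with one term per agent,
whose expected decrease follows from summation by parts. The proof also gives a
better rate. For a density with bounded derivative, and with the original
stepsize tuned to a bound $U$ satisfying $n\le U\le 2n$, the mean square error
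per agent after $t$ steps is $O(n^3/t)$, where the earlier bound was $O(n^5/t)$.
\end{abstract}

\section{Introduction}

A team of mobile sensors guarding a border, or sampling a column of water,
should crowd together where the terrain is difficult or informative and spread
out elsewhere. In the {\em nonuniform line coverage} problem this requirement is
encoded by a density field which weights distances, and the agents try to make
the largest weighted distance from a point to its nearest agent as small as
possible. In practice the field is unknown and must be measured along the way.

We mention only the work closest to ours. Distributed coverage laws based on
Voronoi partitions were developed in \cite{Cortes}, and the density-dependent
metric used here comes from \cite{Lekien}. Leonard and Olshevsky \cite{LO}
identified the optimal configuration on the line and gave distributed laws which
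reach it using exact integrals of the density. Strategies using finitely many
samples were explored in \cite{Allerton}. Davison, Leonard, Olshevsky and
Schwemmer \cite{DLOS} then showed that three noisy samples per agent and per
step are enough.

The only earlier proof of that theorem known to us is the original one. It views
the protocol as stochastic gradient descent on a nonconvex function which
couples neighboring agents. To control this function, it locates the minimizer
using \cite{LO}, passes to an auxiliary convex function, and derives a gradient
inequality from the smallest eigenvalue of that function's Hessian. It then
computes a second Hessian, bounds it by Gershgorin circles, and uses the
eigenvalue estimate once more to return to the positions.

Our focus is on showing that the gradient structure can be set aside. We measure
each agent's error separately, by a one-dimensional integral. Only one estimate
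on the resulting function involves neighboring agents, and no matrices appear.
The function is also directly comparable to the squared position error, which
saves a factor of $n^2$. This is a step toward the sharper guarantees asked for
at the end of \cite{DLOS}.

Lyapunov functions which are sums of one-dimensional integrals are classical.
They are associated with Persidskii in absolute stability (see \cite{KB}), and
the device of dividing the integrand by a state-dependent gain appears in
population dynamics \cite{Goh} and in continuous-time consensus \cite{ADSJ}; see
also \cite{MDM}. We clip the integrand in the manner of Huber \cite{Huber}. Our
contribution is to find a function of this kind that fits the coverage protocol.
We keep three elementary steps from \cite{DLOS}, and prove them again:
preservation of order, a Cauchy--Schwarz estimate along the line, and the
closing induction on $t$. The supermartingale argument is the standard one of
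\cite{RS}.

Section~\ref{sec:background} sets up the problem. Section~\ref{sec:main} states
the protocol and the theorem, and gives the whole proof for densities with
bounded derivative, which is the case that the argument of \cite{DLOS} covers.
Section~\ref{sec:rough} removes this restriction from the almost sure statement.

\section{Background and summary of results}\label{sec:background}

There are $n\ge2$ agents, with positions $x_1^{(t)},\dots,x_n^{(t)}$ at time
$t$. We call $x$ {\em ordered} if $0\le x_1\le\dots\le x_n\le1$, and assume that
$x^{(0)}$ is ordered. Every configuration is extended by $x_0=0$ and
$x_{n+1}=1$.

The density is a continuous function $\rho:[0,1]\to[1,\rmax]$. When it is
differentiable, as is assumed in \cite{DLOS}, we write
$\|\rho'\|_\infty=\sup_{[0,1]}|\rho'|$. With $F(z)=\int_0^z\rho(s)\,ds$, the
coverage metric is
\[
\Phi(x)=\max_{z\in[0,1]}\ \min_{1\le i\le n}|F(z)-F(x_i)|.
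\]
Its minimizer, found in \cite{LO}, can be read off as follows. The $n$ intervals
of radius $\Phi(x)$ centered at the points $F(x_i)$ cover $[0,F(1)]$. Hence
$\Phi(x)\ge F(1)/(2n)$, with equality exactly when the $F(x_i)$ are the
midpoints of $n$ equal intervals tiling $[0,F(1)]$. So $\Phi$ has a unique
ordered minimizer $x^*$, given by
\begin{equation}\label{opt}
F(x_i^*)=\frac{2i-1}{2n}\,F(1),\qquad i=1,\dots,n.
\end{equation}

A measurement at $z$ returns $\widehat\rho(z)$, which is $\rho(z)$ plus a fresh,
independent, zero-mean noise with values in $[-M,M]$. As in \cite{DLOS},
measurements are assumed nonnegative. Thus, with probability one,
\[
0\le\widehat\rho(z)\le K,\qquad\text{where } K=\rmax+M.
\]
Under these assumptions we show that the protocol of \cite{DLOS} converges to
$x^*$ almost surely. When $\|\rho'\|_\infty$ is finite, we obtain the error
bound of \cite{DLOS}, for the same stepsize, reduced by a factor of at least
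$4n^2$.

\section{Convergence from a separable Lyapunov function}\label{sec:main}

We first describe the idea informally. Measure the error of agent $i$ by
$F(x_i)-F(x_i^*)$. The expected move of the agent turns out to be proportional
to $\rho(x_i)$ times a second difference of these errors. If the $i$th partial
derivative of a Lyapunov function is the $i$th error {\em divided by}
$\rho(x_i)$, then the density cancels, and summing by parts leaves minus a sum
of squares. This survives if the errors in the Lyapunov function are clipped to
$[-1,1]$, which we do to save a factor of $\rmax$ in the constant.

\subsection{The protocol}

At time $t$, agent $i$ draws $l_i$ uniformly from $[x_{i-1},x_i]$ and $r_i$
uniformly from $[x_i,x_{i+1}]$, where $x=x^{(t)}$. It measures the density at
$l_i$, $r_i$ and $x_i$, and forms
\[
L_i=\widehat\rho(l_i)(x_i-x_{i-1}),\qquad
R_i=\widehat\rho(r_i)(x_{i+1}-x_i).
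\]
Put $c_0=c_n=2$ and $c_1=\dots=c_{n-1}=1$. The {\em randomized scalar coverage
protocol} of \cite{DLOS} is $x^{(t+1)}=x^{(t)}+\delta^{(t)}$, where
\begin{equation}\label{update}
\delta_i^{(t)}=\frac{\alpha(t)\,\widehat\rho(x_i)}{8K^2}\,
\bigl(c_iR_i-c_{i-1}L_i\bigr).
\end{equation}
The stepsizes are deterministic and satisfy
\begin{equation}\label{steps}
0\le\alpha(t)\le1,\quad \sum_t\alpha(t)=\infty,\quad
\sum_t\alpha(t)^2<\infty.
\end{equation}
We write $E_t$ for expectation given $x^{(0)},\dots,x^{(t)}$.

\subsection{Main result}

\begin{thm}\label{mainthm}
Under the assumptions of Section~\ref{sec:background} and Eq.~\eqref{steps},
$x^{(t)}\to x^*$ with probability one. Suppose in addition that $\rho$ is
differentiable with $\|\rho'\|_\infty<\infty$, and that
$\alpha(t)=8U^2K^2/(8U^2K^2+t)$ for some $U\ge n$. Then for all $t\ge0$,
\begin{equation}\label{rate}
E\Bigl[\frac1n\|x^{(t)}-x^*\|_2^2\Bigr]\le
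\frac{8U^4K^4\rmax(1+\|\rho'\|_\infty)}{n\,(8U^2K^2+t)}.
\end{equation}
\end{thm}

This contains Theorem~1 of \cite{DLOS}. The bound stated there is
\[
\frac{16nU^4K^4(4\rmax^2+2\|\rho'\|_\infty\rmax)}{8U^2K^2+t},
\]
which is vacuous if $\|\rho'\|_\infty=\infty$, and otherwise is at least $4n^2$
times the right side of Eq.~\eqref{rate}. For $n\le U\le2n$, Eq.~\eqref{rate} is
$O(n^3/t)$, with a constant depending on $\rmax$, $\|\rho'\|_\infty$ and $M$.

\subsection{Proofs}

We start by checking that the agents take small steps and never pass one
another.

\begin{prop}\label{order}
With probability one, for every $t$, the configuration $x^{(t)}$ is ordered and
$\|\delta^{(t)}\|_2^2\le\alpha(t)^2/8$.
\end{prop}

\begin{proof}
Suppose $x^{(t)}$ is ordered, so that the gaps $d_i=x_{i+1}^{(t)}-x_i^{(t)}$,
$0\le i\le n$, are nonnegative and sum to $1$. Since all measurements lie in
$[0,K]$, Eq.~\eqref{update} gives
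\[
-\alpha(t)\,d_{i-1}/4\le\delta_i^{(t)}\le\alpha(t)\,d_i/4.
\]
Each gap therefore keeps at least half its length, and $x^{(t+1)}$ is ordered.
Also
$\|\delta^{(t)}\|_2^2\le\frac{\alpha(t)^2}{16}\cdot2\sum_id_i^2
\le\alpha(t)^2/8$.
\end{proof}

We now introduce the Lyapunov function. Define the error of agent $i$ at a point
$z$, and its clipped version, by
\begin{align*}
e_i(z)&=F(z)-F(x_i^*),\\
p_i(z)&=\max\{-1,\min\{1,e_i(z)\}\},
\end{align*}
and let
\[
V(x)=\sum_{i=1}^n\int_{x_i^*}^{x_i}\frac{p_i(z)}{\rho(z)}\,dz.
\]
When $x$ is understood, we abbreviate $e_i(x_i)$ and $p_i(x_i)$ to $e_i$ and
$p_i$. Both vanish for $i=0$ and $i=n+1$.

\begin{lem}\label{compare}
For every $x\in[0,1]^n$,
\[
\frac{\|x-x^*\|_2^2}{2\rmax}\le V(x)\le\sum_{i=1}^np_i^2\le n.
\]
\end{lem}

\begin{proof}
Let $z$ lie between $x_i^*$ and $x_i$. Then $p_i(z)$ has the sign of $z-x_i^*$.
Since $\rho\ge1$ and $|z-x_i^*|\le1$, we have
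$|z-x_i^*|\le|p_i(z)|\le|p_i|$. So the $i$th integral is at least
$(x_i-x_i^*)^2/(2\rmax)$ and at most $|x_i-x_i^*|\,|p_i|\le p_i^2$.
\end{proof}

The main step is to show that the expected move points downhill for $V$.

\begin{lem}\label{drift}
With $\gamma=1/(4n^2K^2)$,
\[
\nabla V(x^{(t)})^TE_t[\delta^{(t)}]\le-\gamma\,\alpha(t)\,V(x^{(t)}).
\]
\end{lem}

\begin{proof}
We drop the time index from $x$, $\delta$ and $\alpha$. Uniform sampling gives
$E_t[R_i]=F(x_{i+1})-F(x_i)$ and $E_t[L_i]=F(x_i)-F(x_{i-1})$, and the noise in
$\widehat\rho(x_i)$ is independent of $R_i$ and $L_i$. By Eq.~\eqref{opt},
$c_i(F(x_{i+1}^*)-F(x_i^*))$ has the same value $F(1)/n$ for all $0\le i\le n$.
Hence
\[
E_t[\delta_i]=\frac{\alpha\rho(x_i)}{8K^2}
\bigl(c_i(e_{i+1}-e_i)-c_{i-1}(e_i-e_{i-1})\bigr).
\]
Multiply by $\partial V/\partial x_i=p_i/\rho(x_i)$ and sum by parts:
\[
\nabla V(x)^TE_t[\delta]
=-\frac{\alpha}{8K^2}\sum_{i=0}^nc_i(p_{i+1}-p_i)(e_{i+1}-e_i).
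\]
Clipping is nondecreasing and $1$-Lipschitz, and $c_i\ge1$, so the last sum is
at least $S=\sum_{i=0}^n(p_{i+1}-p_i)^2$. Since $p_0=p_{n+1}=0$,
Cauchy--Schwarz gives, for every $j$,
\[
2|p_j|\le\sum_{i=0}^n|p_{i+1}-p_i|\le\sqrt{(n+1)S}\le\sqrt{2nS}.
\]
Lemma~\ref{compare} now yields $V(x)\le n^2S/2$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mainthm} when $\|\rho'\|_\infty<\infty$]
Each integrand $p_i(z)/\rho(z)$ is continuous. Except at the two or fewer points
where $|e_i(z)|=1$, it has derivative $p_i'/\rho-p_i\rho'/\rho^2$, with
$p_i'(z)\in\{0,\rho(z)\}$. It is therefore Lipschitz with constant
$B=1+\|\rho'\|_\infty$. Integrating in each coordinate, for $x$ and $x+\delta$
in $[0,1]^n$,
\[
V(x+\delta)\le V(x)+\nabla V(x)^T\delta+\tfrac B2\|\delta\|_2^2.
\]
Writing $V_t=V(x^{(t)})$, we obtain from Proposition~\ref{order} and
Lemma~\ref{drift} that
\begin{equation}\label{rec}
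E_t[V_{t+1}]\le(1-\gamma\alpha(t))\,V_t+\tfrac{B}{16}\,\alpha(t)^2.
\end{equation}

By Eq.~\eqref{rec}, $V_t+\frac B{16}\sum_{k\ge t}\alpha(k)^2$ is a nonnegative
supermartingale, so $V_t$ converges almost surely. Taking expectations in
Eq.~\eqref{rec} and summing shows that $E[\sum_t\alpha(t)V_t]<\infty$. Since
$\sum_t\alpha(t)=\infty$, the limit of $V_t$ is almost surely zero. By
Lemma~\ref{compare}, $x^{(t)}\to x^*$.

For the rate, let $T=8U^2K^2$ and $C=BT^2/16$. We show by induction that
$E[V_t]\le C/(T+t)$. As $T\ge8n^2\ge16n$, we have $V_0\le n\le C/T$. Suppose the
bound holds at time $t$, and put $s=T+t$. Then $\alpha(t)=T/s$ and
$\gamma\alpha(t)\ge2/s$, so Eq.~\eqref{rec} gives
\[
E[V_{t+1}]\le\Bigl(1-\frac2s\Bigr)\frac Cs+\frac C{s^2}
=\frac{C(s-1)}{s^2}\le\frac C{s+1}.
\]
By Lemma~\ref{compare}, $E\|x^{(t)}-x^*\|_2^2\le2\rmax C/(T+t)$. Dividing by $n$
gives Eq.~\eqref{rate}.
\end{proof}

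\section{Densities without a bounded derivative}\label{sec:rough}

Almost sure convergence is stated in \cite{DLOS} for every differentiable
density, while the Hessian estimate used there needs $\|\rho'\|_\infty<\infty$.
Proposition~\ref{order} and Lemmas~\ref{compare} and~\ref{drift} use only the
continuity of $\rho$, so we can treat the remaining case by smoothing $V$. We
absorb the noise by adding its tail sum to the Lyapunov function, a standard
device in stochastic approximation \cite{KY}.

\begin{proof}[Proof of almost sure convergence for continuous $\rho$]
Fix $\epsilon>0$. By the Weierstrass theorem, we may replace the integrands in
$V$ by polynomials so as to obtain a polynomial $P$ with $|P-V|\le\epsilon$ and
$\|\nabla P-\nabla V\|_2\le\gamma\epsilon$ on $[0,1]^n$. Let $P_t=P(x^{(t)})$.
Since $\|\delta^{(t)}\|_2\le\alpha(t)$, Lemma~\ref{drift} gives
\[
\nabla P(x^{(t)})^TE_t[\delta^{(t)}]\le-\gamma\alpha(t)(V_t-\epsilon).
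\]
By Taylor's theorem there is then a constant $b$, depending only on $P$, such
that
\begin{align*}
P_{t+1}&\le P_t-\gamma\alpha(t)(P_t-2\epsilon)+\xi_t,\quad\text{where}\\
\xi_t&=\nabla P(x^{(t)})^T\bigl(\delta^{(t)}-E_t[\delta^{(t)}]\bigr)
+b\,\alpha(t)^2.
\end{align*}
The first term of $\xi_t$ is a martingale difference bounded by a constant times
$\alpha(t)$. Martingales bounded in $L^2$ converge almost surely, so
$\sum_t\xi_t$ does too, and its tails $\tau_t=\sum_{k\ge t}\xi_k$ tend to zero.

Put $W_t=P_t+\tau_t-3\epsilon$. For all large $t$ we have $\tau_t\le\epsilon$,
and hence
\[
W_{t+1}\le W_t-\gamma\alpha(t)(P_t-2\epsilon)\le(1-\gamma\alpha(t))\,W_t.
\]
The factors $1-\gamma\alpha(t)$ are positive and their product tends to zero, so
$\limsup W_t\le0$. Thus $\limsup V_t\le4\epsilon$ almost surely. Taking
$\epsilon=1,\frac12,\frac13,\dots$ and applying Lemma~\ref{compare} completes
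the proof of Theorem~\ref{mainthm}.
\end{proof}

We do not claim that the power of $n$ in Eq.~\eqref{rate} is optimal.
Proposition~\ref{order} bounds $\sum_id_i^2$ by $1$, whereas at $x^*$ this sum
is at most $\rmax/n$. We leave open the exact dependence of the error on the
number of agents.

\end{document}
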